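# THE DEFICIENCY OF THE SAMPLE QUANTILE AT HIGH COVERING PROBABILITIES

Claude

*Autonomous unpublished manuscript*

Estimators of a quantile are compared with the sample quantile through the probability of falling within $t$ asymptotic standard deviations of the true value, where $t$ is bounded away from zero and $t=o(n^{1/2})$. Over a class of quantile functions with $m+1\ge3$ locally bounded derivatives, the largest number of observations that any estimator can save uniformly is of order $n\max\{n^{-1/(2m+1)},(t^2/n)^{1/(2m)}\}$. For $t/n^{1/(4m+2)}\to\infty$ the exact constant is found, and kernel estimators tuned to $t$ come arbitrarily close to it.

One nonlinear estimator, which depends on the class but not on $t$, attains the optimal order throughout. In the upper range it keeps a fraction of the optimal saving arbitrarily close to $2^{-1/m}$. No estimator that does as well as the sample quantile on the class at all smaller $t$ can keep more than $2^{-1/m}$.

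*Key words and phrases.* Kernel quantile estimator, deficiency, covering probability, moderate deviations, second order minimax bound.

## 1. Introduction and main result

Consider $n$ independent observations from a law $P$ with distribution function $F$ and quantile function $Q=F^{-1}$. Fix $q\in(0,1)$ and an integer $m\ge2$, and put $v:=q(1-q)$. By a *kernel* we mean an integrable function $k$ of bounded support with $\int k=1$ and $\int x^jk(x)\,dx=0$ for $1\le j\le m$. With $F_n$ the empirical distribution function, the kernel estimator of $Q(q)$ with bandwidth $\alpha$ is

$$\hat q_\alpha:=\alpha^{-1}\int_0^1F_n^{-1}(u)\,k((q-u)/\alpha)\,du. \tag{1.1}$$

Let $\sigma:=Q'(q)v^{1/2}$, and let $I_t(n)$ be the closed interval with endpoints $Q(q)\pm t\sigma n^{-1/2}$. The sample quantile needs

$$i_t(n):=\min\{N: P^N\{F_N^{-1}(q)\in I_t(n)\}\ge P^n\{T_n\in I_t(n)\}\} \tag{1.2}$$

observations to match an estimator $T_n$, where $\min\emptyset=\infty$. Falk (1985, Theorem 2.3) treated $T_n=\hat q_{\alpha_n}$ for fixed $t$, when $Q^{(m+1)}$ is bounded near $q$ and $Q'(q)>0$. If $n\alpha_n^4/\log^4n\to\infty$ and $n\alpha_n^{2m+1}\to0$, he obtained

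$$\liminf \frac{i_t(n)-n}{n\alpha_n}\ge\frac{\psi(k)}v,\qquad \psi(k):=2\int xk(x)K(x)\,dx,\quad K(x):=\int_{-\infty}^xk .$$

The right-hand side is free of $t$. We ask how large the saving $i_t(n)-n$ can be for an arbitrary estimator, and how long it remains unaffected when $t$ grows.

An earlier comparison of this kind is due to Reiss (1980). Xiang (1995) improved Falk's normal approximation and extended his deficiency result, and Maesono and Penev (2011) gave an Edgeworth expansion. These results concern particular estimators, and their absolute error bounds do not resolve very small error probabilities. Sharp moderate deviations for the sample quantile itself are in Fan (2023). Second order bounds over all estimators were obtained by Golubev and Levit (1996) for the distribution function under integrated quadratic loss.

Fix $L>0$, $M>1$, $t_0>0$ and $J=[q-\delta,q+\delta]\subset(0,1)$. Let $\mathcal F$ consist of all $F$ for which $Q$ is $m+1$ times differentiable on $J$ and

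$$Q'(q)\ge1,\qquad \sup_J|Q^{(j)}|\le M\quad(1\le j\le m),\qquad \sup_J|Q^{(m+1)}|\le L. \tag{1.3}$$

Nothing is required of the tails. The guaranteed saving and its best value are

$$D_n(T_n,t):=\inf_{F\in\mathcal F}(i_t(n)-n),\qquad D_n^*(t):=\sup_{T_n}D_n(T_n,t).$$

Write $H:=1_{[0,\infty)}$ and define

$$A_m:=\inf\Big\{\int(G-H)^2:\|G^{(m)}\|_\infty\le1\Big\},\qquad b(k):=\sup\Big\{\Big|\int kf-f(0)\Big|:\|f^{(m+1)}\|_\infty\le1\Big\}, \tag{1.4}$$

where derivatives are taken in the weak sense. Further, let

$$\gamma=\gamma_n(t):=\max\Big\{n^{-1/(2m+1)},\Big(\frac t{\sqrt n}\Big)^{1/m}\Big\},\quad h_n(t):=\Big(\frac{t}{L\sqrt{nv}}\Big)^{1/m},\quad d_n(t):=\frac{A_m}{v}\,nh_n(t). \tag{1.5}$$

A sequence $t=t_n$ is called *moderate* if $t_0\le t=o(\sqrt n)$. It is called *high* if in addition $t/n^{1/(4m+2)}\to\infty$.

**1.6 THEOREM.** *Let $m\ge2$ and let $\mathcal F$ be given by (1.3).*

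(i) *There are $c,C>0$ such that, for every moderate $t$ and all large $n$,*
$$c\,n\gamma_n(t)\le D_n^*(t)\le C\,n\gamma_n(t).$$

(ii) *If $t$ is high, then $D_n^*(t)/d_n(t)\to1$. Moreover, for each kernel $k$ and $h=h_n(t)$,*
$$D_n(\hat q_h,t)\ge(\psi(k)-2b(k)+o(1))\,nh/v,$$
*and $\sup_k\{\psi(k)-2b(k)\}=A_m\in(0,\infty)$.*

**1.7 REMARKS.** The order $n^{2m/(2m+1)}$, which Falk's theorem approaches, remains the best possible as long as $t=O(n^{1/(4m+2)})$. Beyond that point the saving grows like $t^{1/m}$, and no estimator asymptotically guarantees more than the best kernel estimators.

Since the sequence in (i) is arbitrary, (i) holds for large $n$ uniformly in $t_0\le t\le\delta_0\sqrt n$, for some $\delta_0>0$. For short intervals of fixed length the saving is therefore a positive fraction of the sample. We do not determine the constant for $t=O(n^{1/(4m+2)})$.

Four lemmas prepare the proof. Constants $c,C$ and $O$-terms may depend on $\mathcal F$, $t_0$ and fixed auxiliary objects such as $k$. They do not depend on $n$, $t$ or the estimator and, except in Lemma 1.13, they are uniform in $F$. Throughout, $n$ is large. For moderate $t$ we have $(t^2+\log n)/\sqrt n=O(t\gamma^2)$, because $m\ge2$. For high $t$ we have $\gamma\asymp h_n(t)$ and $t^2\gamma\to\infty$.

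The first lemma is a second order form of the duality between linear estimators and hardest pairs of hypotheses (Donoho, 1994; Juditsky and Nemirovski, 2009).

**1.8 LEMMA.** *We have $\sup_k\{\psi(k)-2b(k)\}=A_m\in(0,\infty)$. The infimum $A_m$ is unchanged if $G$ is required to be smooth, to equal $H$ outside a bounded set, and to satisfy $G(x)+G(-x)=1$.*

PROOF. A dilated smooth step shows that $A_m<\infty$. The moment conditions give $H-K=p^{(m)}$ with $p$ of bounded support. Partial integration yields $b(k)=\|p\|_1$ and $\psi(k)=\int K(1-K)$. Hence

$$\psi(k)-2b(k)=\Psi(p):=2\int Hp^{(m)}-\|p^{(m)}\|_2^2-2\|p\|_1 .$$

If $\|G^{(m)}\|_\infty\le1$, then $\int Gp^{(m)}\le\|p\|_1$, and so $\Psi(p)\le\|H-G\|_2^2$. Thus $\Psi(p)\le A_m$, and the same argument applies to every $p\in C_c^\infty$.

Let $S\in[0,A_m]$ be the supremum of $\Psi$ over $C_c^\infty$. Optimizing over multiples of $p$ gives $\int Hp^{(m)}\le\|p\|_1+S^{1/2}\|p^{(m)}\|_2$. By the Hahn–Banach theorem in $L^1\times L^2$, there are $f_1,f_2$ with $\|f_1\|_\infty\le1$, $\|f_2\|_2^2\le S$ and

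$$\int Hp^{(m)}=\int f_1p+\int f_2p^{(m)},\qquad p\in C_c^\infty .$$

Then $G:=H-f_2$ satisfies $\|G^{(m)}\|_\infty\le1$. Hence $S=A_m$, and the infimum is attained. It is positive because $G$ is continuous.

For $p\in C_c^\infty$ and a fixed kernel $k_0$, the function $k=k_0(\cdot/\epsilon)/\epsilon-p^{(m+1)}$ is a kernel, and $\psi(k)-2b(k)\to\Psi(p)$ as $\epsilon\to0$. This proves the first assertion.

On each open half-line, $f_2\in L^2$ and $|f_2^{(m)}|\le1$. Taylor expansion on unit intervals shows that $f_2,\dots,f_2^{(m-1)}$ are bounded there. Take $\zeta\in C_c^\infty$ with $0\le\zeta\le1$ and $\zeta=1$ near zero. Then $H-f_2\zeta(\epsilon\,\cdot)$ has $m$th derivative bounded by $1+O(\epsilon)$. Convolve it with a narrow smooth density of bounded support, dilate by a factor $1+O(\epsilon)$, and replace the result $G$ by $(G(x)+1-G(-x))/2$. The increase in $\int(G-H)^2$ can be made arbitrarily small. ∎

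Let $\varphi$ be the standard normal density and $\bar\Phi$ its upper tail. We shall use

$$\bar\Phi(y+w)\le e^{-yw}\bar\Phi(y)\quad(y,w\ge0),\qquad 2\bar\Phi(y)\le\bar\Phi(y-C/y)\quad(y\ge t_0/2). \tag{1.9}$$

For $y>0$ put $\omega_y(w):=\bar\Phi(y+w)+\bar\Phi(y-w)-2\bar\Phi(y)$. Differentiation gives $\omega_y(w)=2\varphi(y)\int_0^{|w|}e^{-x^2/2}\sinh(yx)\,dx$. Thus $\omega_y$ increases with $|w|$, and

$$y\varphi(y)w^2e^{-w^2/2}\le\omega_y(w)\le y\varphi(y)w^2e^{y|w|}. \tag{1.10}$$

**1.11 LEMMA.** *Fix a kernel $k$. There are $c,C,n_0,\bar\alpha>0$ with the following property. Let $n\ge n_0$, $0<t\le c\sqrt n$, $F\in\mathcal F$ and $\varepsilon:=C(t^2+\log n)/\sqrt n$. The order statistics can be coupled with a centered Gaussian family $Z,(Z_\alpha)$, where $\operatorname{Var}Z=1$, so that outside an event of probability at most $n^{-1}e^{-t^2}$,*

$$\Big|\frac{\sqrt n}{\sigma}(F_n^{-1}(q)-Q(q))-Z\Big|\le\varepsilon,\qquad \sup_{0<\alpha\le\bar\alpha}\Big|\frac{\sqrt n}{\sigma}(\hat q_\alpha-Q(q))-Z_\alpha-\mu_\alpha\Big|\le\varepsilon .$$

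*Here $\mu_\alpha$ is nonrandom and $|\mu_\alpha|\le\sqrt nLb(k)\alpha^{m+1}/\sigma$. Moreover, $Z_\alpha=(1-a_\alpha)Z+Y_\alpha$ with $(Y_\alpha)$ independent of $Z$, and*

$$a_\alpha=\alpha\kappa/v+O(\alpha^2),\qquad \operatorname{Var}Y_\alpha=O(\alpha),\qquad s_\alpha^2:=\operatorname{Var}Z_\alpha=1-\alpha\psi(k)/v+O(\alpha^2),$$

*where $2\kappa=\psi(k)+\int(H-K)^2$.*

PROOF. We follow the construction of Csörgő and Révész (1978). Let $N=n+1$, and let $S_j$ be partial sums of independent standard exponential variables. By Komlós, Major and Tusnády (1976, Theorem 1), there is a Wiener process $\mathsf W$ with

$$\Pr\{\max_{j\le N}|S_j-j-\mathsf W(j)|>C\log N+x\}\le Ce^{-cx},\qquad x>0 .$$

Put $y=t^2+\log n$. Outside an event of probability $e^{-y}$, this maximum and the oscillations of $\mathsf W$ on unit subintervals of $[0,N]$ are $O(y)$, and $\sup_{[0,N]}|\mathsf W|=O(\sqrt{Ny})$.

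The process $B(u)=N^{-1/2}(\mathsf W(Nu)-u\mathsf W(N))$ is a Brownian bridge, and we may take $F_n^{-1}(u)=Q(S_{\lceil nu\rceil}/S_N)$. Off the exceptional event, $\sup|B|=O(\sqrt y)$ and

$$\sqrt n\Big(\frac{S_{\lceil nu\rceil}}{S_N}-u\Big)=\frac{B(u)+O(y/\sqrt n)}{1+O(\sqrt{y/n})}=B(u)+O(y/\sqrt n).$$

As $Q''$ is bounded, $\sqrt n(F_n^{-1}(u)-Q(u))=Q'(u)B(u)+O(y/\sqrt n)$ for $|u-q|\le\delta/2$. This gives both approximations, with

$$Z=\frac{B(q)}{\sqrt v},\qquad Z_\alpha=\frac1\sigma\int k(x)(Q'B)(q-\alpha x)\,dx,\qquad \mu_\alpha=\frac{\sqrt n}\sigma\Big(\int k(x)Q(q-\alpha x)\,dx-Q(q)\Big).$$

The bound on $\mu_\alpha$ follows from (1.4). Since $\int xk(x)\,dx=0$, we have $\int k(x)Q'(q-\alpha x)\,dx=Q'(q)+O(\alpha^2)$. The covariance function of $B$ then gives

$$\operatorname{Cov}(Z_\alpha-Z,Z)=-\frac\alpha v\int_0^\infty xk(x)\,dx+O(\alpha^2),\qquad \operatorname{Var}(Z_\alpha-Z)=\frac\alpha v\int(H-K)^2+O(\alpha^2).$$

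Finally, $\int_0^\infty xk(x)\,dx=\int H(H-K)=\kappa$ by the proof of Lemma 1.8. ∎

We may assume that $n^{-1/2}\le\varepsilon\le1+t/10$. Since $\varphi(y)\ge ce^{-t^2}$ for $|y|\le1.3t+3$, the exceptional probability is absorbed by moving an argument of $\bar\Phi$ in that range by a further $\varepsilon$.

It is convenient to measure covering probabilities on the normal scale. Define $z=z(T_n,F,t)\in[0,\infty]$ by $P^n\{T_n\notin I_t(n)\}=2\bar\Phi(z)$.

**1.12 LEMMA.** *Let $t$ be moderate, $F\in\mathcal F$ and $g=O(\gamma)$. If $z\ge t(1+g/2)$, then $i_t(n)-n\ge n(g-O(\gamma^2))$. If $z\le t(1+g/2)$, then $i_t(n)-n\le n(g+O(\gamma^2))$.*

PROOF. Define $z_N$ by $2\bar\Phi(z_N)=P^N\{F_N^{-1}(q)\notin I_t(n)\}$. Since $I_t(n)=I_s(N)$ for $s=t\sqrt{N/n}$, Lemma 1.11 gives

$$z_N=t\sqrt{N/n}\,(1+O(\gamma^2))+O(N^{-1/2}\log N),\qquad N\ge n_0 .$$

Thus $z_N\le3t/4$ for $N_1\le N\le n/4$, where $N_1$ is a large constant. The same holds for $N<N_1$, since the covering probability is then at most $N_1P(I_t(n))\to0$. For $n/4\le N\le2n$ we have $z_N=t\sqrt{N/n}\,(1+O(\gamma^2))$. Both assertions follow from (1.2). ∎

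Call $F$ *interior* if (1.3) holds with strict inequalities on an open interval containing $J$. Let $L_F<L$ be the supremum of $|Q^{(m+1)}|$ on that interval, and put $\ell(F):=(L-L_F)/Q'(q)$. The uniform law on $(0,a)$, $1<a<M$, is interior with $\ell(F)=L/a$.

**1.13 LEMMA.** *Fix an interior $F$, a number $0<\ell<\ell(F)$, a constant $C_0\ge0$, and a smooth $G$ as in Lemma 1.8 with $\|G^{(m)}\|_\infty\le1$. Put $\nu=\int(G-H)^2$. For small $h>0$ there are laws $P_\theta$, $|\theta|\le\ell vh^m$, with $F_\theta\in\mathcal F$ and $F_0=F$, such that:*

(a) *$\sigma(F_\theta)=\sigma(F)(1+O(h^2))$, and $x(\theta):=\sqrt n\,(F_\theta^{-1}(q)-Q(q))/\sigma(F)$ increases continuously between values $\mp\ell\sqrt{nv}\,h^m(1+O(h))$.*

(b) *Let $\Delta:=x(\theta')-x(\theta)\ge t_0$ and $u,l\in[-C_0,\infty]$. If an event $A$ satisfies $P_\theta^n(A)\le\bar\Phi(u)$ and $P_{\theta'}^n(A^c)\le\bar\Phi(l)$, then*
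$$u+l\le\Delta\,(1+h\nu/(2v)+O(h^2)).$$

PROOF. On $(0,1)$ put $\chi(y)=\{G((y-q)/h)-(1-q)\}/v$. With $\kappa_G=\int_{-\infty}^0G$ we have

$$\int_0^1\chi=0,\qquad \int_0^q\chi=-1+\frac{h\kappa_G}v,\qquad \|\chi\|_2^2=\frac{v-h(2\kappa_G-\nu)}{v^2}.$$

Let $V_\theta$ be the quantile function of the density $1+\theta\chi$, and let $F_\theta^{-1}=Q\circ V_\theta$. Note that $\theta\chi^{(j)}=O(h^{m-j})$. Differentiating the inverse function gives $V_\theta'=1+O(h^m)$ and $V_\theta^{(j)}=O(h)$ for $2\le j\le m$, as well as

$$V_\theta^{(m+1)}=-\theta\chi^{(m)}\circ V_\theta+O(h).$$

The first term on the right is bounded by $\ell$ and vanishes outside an $O(h)$-neighbourhood of $q$. Hence on $J$ we have $(Q\circ V_\theta)^{(j)}=Q^{(j)}\circ V_\theta+O(h)$ for $j\le m$, and $|(Q\circ V_\theta)^{(m+1)}|\le L_F+Q'(q)\ell+O(h)$. So $F_\theta\in\mathcal F$.

Implicit differentiation gives $\partial_\theta V_\theta(q)=1-h\kappa_G/v+O(h^2)$. This proves (a), and it shows that

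$$d:=\sqrt n(\theta'-\theta)\|\chi\|_2=\Delta(1+h\nu/(2v)+O(h^2)).$$

For (b) we may suppose that the underlying sample on $(0,1)$ is observed. Likelihood ratio tests are based on the sum of the values of

$$\frac1{\theta'-\theta}\log\frac{1+\theta'\chi}{1+\theta\chi}=\chi+O(h^2).$$

Under either law this bounded variable has variance $\|\chi\|_2^2(1+O(h^2))$. Its two means differ by $(\theta'-\theta)\|\chi\|_2^2(1+O(h^2))$.

We use Cramér's theorem in the uniform form of Feller (1943). For i.i.d. uniformly bounded summands with variance bounded away from zero, each tail of the standardized sum equals $\bar\Phi(y)\exp\{O((1+y^3)/\sqrt n)\}$ for $0\le y\le c\sqrt n$. The standardized sum therefore exceeds $y$ with probability $\bar\Phi(y+O((1+y^2)/\sqrt n))$ for $|y|\le c\sqrt n$.

Here $c\le d=O(\sqrt nh^2)$. So for each $y=O(d)$ there is a likelihood ratio test with error probabilities

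$$\bar\Phi(y+O(dh^2))\quad\text{and}\quad\bar\Phi(d-y+O(dh^2)).$$

Suppose that $u+l\ge d(1+\lambda h^2)$ for a large constant $\lambda$. Decrease $u$ and $l$ within $[-C_0,\infty)$ until equality holds, so that both are $O(d)$. The test with $y=u-\lambda dh^2/2$ then has both error probabilities strictly larger than those of $A$. This contradicts the Neyman–Pearson lemma. ∎

By (a), the interval $I_t(n)$ of $F_\theta$ lies strictly to the left of the interval $I_{t'}(n)$ of $F_{\theta'}$ when $\Delta=(t+t')(1+Ch^2)$ with a suitable $C$. This links the savings at two values of $t$.

**1.14 PROPOSITION.** *Let $t$ be high, $0<\rho\le1$ and $\lambda,\lambda'\ge0$. Suppose that for infinitely many $n$ both $D_n(T_n,t)\ge\lambda d_n(t)$ and $D_n(T_n,\rho t)\ge\lambda'd_n(\rho t)$. Then*
$$\lambda+\lambda'\rho^{1+1/m}\le2^{-1/m}(1+\rho)^{1+1/m}.$$

PROOF. Fix $\eta>0$. Apply Lemma 1.13 to a suitable uniform law, with $\ell=L/(1+\eta)$, $\nu\le(1+\eta)A_m$ and

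$$h=\{(1+\eta)^2(1+\rho)/2\}^{1/m}h_n(t).$$

By (a), we can choose $\theta<\theta'$ with $\Delta=(1+\rho)t(1+Ch^2)$. Let $A$ be the event that $T_n$ lies to the right of the interval $I_t(n)$ of $F_\theta$. By Lemma 1.12 and (1.9), part (b) applies with

$$u=t+\frac{\lambda A_mth_n(t)}{2v}-O(t\gamma^2+t^{-1}),\qquad l=\rho t+\frac{\lambda'\rho^{1+1/m}A_mth_n(t)}{2v}-O(t\gamma^2+t^{-1}).$$

The remainders are $o(th_n(t))$. Let $n\to\infty$ and then $\eta\to0$. ∎

PROOF OF THEOREM 1.6. We begin with (ii). For $h=h_n(t)$, Lemma 1.11 gives $|\mu_h|\le thb(k)/v$, and hence

$$z(\hat q_h,F,t)\ge\frac{t-\varepsilon-|\mu_h|}{s_h}-\varepsilon\ge t\Big(1+\frac{h(\psi(k)-2b(k))}{2v}-O(\gamma^2)\Big).$$

Lemmas 1.8 and 1.12 yield the assertions about kernels and $\liminf D_n^*(t)/d_n(t)\ge1$. Proposition 1.14 with $\rho=1$ and $\lambda=\lambda'$ gives the converse.

The lower bound in (i) is contained in Theorem 2.2(i) below. For the upper bound two hypotheses do not suffice, because the term $C/y$ in (1.9) can exceed $t\gamma$. We use a chain of hypotheses, in the spirit of Zeytinoglu and Mintz (1984). It is weighted as in the bounded normal mean problem (Levit, 1980; Bickel, 1981).

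Put $N=4+\lceil1/(t\sqrt\gamma)\rceil$, so that $Nt/\sqrt n\le6\gamma^m$. Apply Lemma 1.13 to a fixed uniform law, with $h$ a large constant multiple of $\gamma$. We obtain $\theta_0<\dots<\theta_N$ with consecutive distances $\Delta=2t(1+Ch^2)$. Let $\bar\Phi(u_j)$ and $\bar\Phi(l_j)$ be the probabilities under $\theta_j$ that $T_n$ falls to the right and to the left of the corresponding interval $I_t(n)$.

Suppose that $z\ge s:=t(1+\lambda\gamma)$ at every $\theta_j$, where $\lambda>0$ is a constant. Then

$$\bar\Phi(u_j)+\bar\Phi(l_j)\le2\bar\Phi(s), \tag{1.15}$$

so $u_j,l_j\ge s-C/s$. Lemma 1.13(b) gives

$$u_j+l_{j+1}\le2t(1+C_1\gamma)=2s-\Gamma,\qquad \Gamma:=2(\lambda-C_1)t\gamma. \tag{1.16}$$

Neither $C_1$ nor the constants below depend on $\lambda$. Assume $\lambda>C_1$. For $0<j<N$, it follows that $u_j$ and $l_j$ lie within $C/s$ of $s$.

Put $y_j=(u_j+l_j)/2$ and $w_j=(u_j-l_j)/2$. By (1.15), $y_j>0$ and $\omega_{y_j}(w_j)\le2\bar\Phi(s)-2\bar\Phi(y_j)$. Thus $s\le y_j\le s+C/s$, and (1.10) gives $cs\varphi(s)w_j^2\le(y_j-s)\varphi(s)$. Inserting this in (1.16), we find

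$$\Gamma\le w_{j+1}-w_j-cs(w_j^2+w_{j+1}^2),\qquad1\le j\le N-2 .$$

Multiply by $\pi_j^2$, where $\pi_j=\min(j,N-1-j)$, and sum. Maximizing each resulting quadratic in $w_j$ yields

$$\Gamma\sum_{j=1}^{N-2}\pi_j^2\le\sum_{j=1}^{N-1}\{w_j(\pi_{j-1}^2-\pi_j^2)-csw_j^2(\pi_{j-1}^2+\pi_j^2)\}\le\sum_{j=1}^{N-1}\frac{(\pi_{j-1}-\pi_j)^2}{2cs}\le\frac N{2cs}.$$

Hence $\Gamma\le C/(sN^2)\le Ct\gamma$, which is false for large $\lambda$. For such a $\lambda$, every estimator has $z<t(1+\lambda\gamma)$ at some $F\in\mathcal F$. Lemma 1.12 completes the proof. ∎

## 2. Simultaneous comparison of covering probabilities

The bandwidth $h_n(t)$ depends on the interval by which the estimator is judged. In mean estimation, dependence on the confidence level is sometimes unavoidable (Devroye, Lerasle, Lugosi and Oliveira, 2016). Here it can be removed at the cost of a constant factor, which we determine. The construction borrows from Lepski (1990) the comparison of estimators along a grid of bandwidths. Its thresholds are bias bounds, and larger bandwidths take priority.

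Fix $\eta\in(0,1)$ and a kernel with $\psi(k)-2b(k)\ge(1-\eta)A_m$. Given constants $0<c_0\le1\le R$ and $\bar\alpha>0$, put

$$\alpha_0=c_0n^{-1/(2m+1)},\qquad \alpha_j=R(1+\eta)^jn^{-1/(2m+1)}\ \ (j\ge1),\qquad \beta_j=(1+\eta)Lb(k)\alpha_j^{m+1}. \tag{2.1}$$

Let $r$ be the last index with $\alpha_r\le\bar\alpha$. Start from $T^{(0)}=\hat q_{\alpha_0}$, and let $T^{(j)}$ be the point of $[\hat q_{\alpha_j}-\beta_j,\hat q_{\alpha_j}+\beta_j]$ nearest to $T^{(j-1)}$. Our estimator is $T_n^*:=T^{(r)}$.

**2.2 THEOREM.** *Let $m\ge2$ and let $\mathcal F$ be given by (1.3).*

(i) *There are $c_0,R,\bar\alpha$ and $c>0$, depending only on $\mathcal F,t_0,\eta,k$, such that $D_n(T_n^*,t)\ge cn\gamma_n(t)$ for every moderate $t$ and all large $n$. With these constants, every high $t$ satisfies*
$$\liminf D_n(T_n^*,t)/d_n(t)\ge(1-\eta)(1+\eta)^{-2}\,2^{-1/m}.$$

(ii) *Let $t$ be high, and let $T_n$ be any estimators with $D_n(T_n,t')\ge0$ for all $t'\in[t_0,t]$ and all large $n$. Then*
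$$\limsup D_n(T_n,t)/d_n(t)\le2^{-1/m}.$$

Because the sequence in (i) is arbitrary, $T_n^*$ satisfies the hypothesis of (ii). The factor $2^{-1/m}$ is therefore sharp.

PROOF. For (ii), take $\lambda'=0$ in Proposition 1.14 and let $\rho\to0$.

For (i), write $Z_j,Y_j,\mu_j,a_j,s_j$ for the quantities of Lemma 1.11 at $\alpha_j$. Note that $\psi(k)>0$, $\kappa>0$ and $\alpha_{j+1}\ge(1+\eta)\alpha_j$. We can therefore fix $\bar\alpha$ so small that, whatever $c_0$ and $R$ are,

$$0<a_0\le a_j\le\tfrac12,\qquad \operatorname{Var}Y_j\le\tfrac18,\qquad s_i^{-1}-s_j^{-1}\ge c(i-j)\alpha_j\quad(i>j). \tag{2.3}$$

We shall next choose a constant $\Lambda\ge1$, then $c_0$, and then $R$.

Put $\tilde\beta_j=\sqrt n\beta_j/\sigma$, so that $|\mu_j|\le\tilde\beta_j/(1+\eta)$. Let $\Pi$ denote the iterated projection with thresholds $\tilde\beta_j$. It is nondecreasing in each input and commutes with a common shift, so it is 1-Lipschitz in the maximum norm. With $\tilde T=\Pi((Z_j+\mu_j)_j)$ and $\tilde t=t-\varepsilon=t(1-O(\gamma^2))$, Lemma 1.11 gives

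$$P^n\{T_n^*\notin I_t(n)\}\le\Pr\{|\tilde T|>\tilde t\}+n^{-1}e^{-t^2}. \tag{2.4}$$

*The case $t^2\alpha_0\ge\Lambda$.* Put $h'=(2+2\eta)^{-1/m}h_n(t)$. Then $h'^m\ge c(n\alpha_0)^{-1/2}=c\,c_0^{-m-1/2}\alpha_0^m$, so $h'\ge\alpha_0$ if $c_0$ is small. Let $j$ be the last index with $\alpha_j\le h'$. We have $j<r$ and $2\tilde\beta_j\le t\alpha_jb(k)/v$.

The construction implies

$$\tilde T\le\max\Big\{Z_j+\mu_j+\tilde\beta_j,\ \max_{i>j}(Z_i+\mu_i-\tilde\beta_i)\Big\}\le\max\Big\{Z_j+2\tilde\beta_j,\ \max_{i>j}Z_i\Big\},$$

and the corresponding bound holds from below. By (1.9) and (2.3),

$$\Pr\{|\tilde T|>\tilde t\}\le2\bar\Phi\Big(\frac{\tilde t-2\tilde\beta_j}{s_j}\Big)+2\bar\Phi\Big(\frac{\tilde t}{s_j}\Big)\sum_{i>j}e^{-c(i-j)t^2\alpha_j}\le C\bar\Phi\Big(\frac{\tilde t-2\tilde\beta_j}{s_j}\Big).$$

Here $t\to\infty$, so (2.4) and (1.9) yield

$$\frac zt\ge1+\frac{\alpha_j(\psi(k)-2b(k))}{2v}-\frac{C_2}{t^2}-O(\gamma^2), \tag{2.5}$$

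where $C_2$ is independent of $\Lambda,c_0,R$. Fix $\Lambda$ with $C_2/\Lambda\le(\psi(k)-2b(k))/(4v)$. Then $C_2/t^2$ is at most half the term before it.

For any fixed $c_0$ and $R$, the ratio $\alpha_j/\gamma$ is bounded away from zero. Lemma 1.12 thus gives the required order. If $t$ is high, then eventually the present case applies, $j\ge1$ and $\alpha_j\ge h'/(1+\eta)$. Also $t^{-2}=o(\gamma)$, so (2.5) gives the stated constant.

*The case $t^2\alpha_0<\Lambda$.* Now $\gamma=O(\alpha_0)$, so $\tilde t=t(1-o(\alpha_0))$. Also $\mu_0^2\le Cc_0^{2m+1}\alpha_0$. Put

$$y=\tilde t/s_0=t\{1+\alpha_0\psi(k)/(2v)+o(\alpha_0)\},$$

for which $c\varphi(t)\le\varphi(y)\le\varphi(t)$. By (1.10),

$$\Pr\{|Z_0+\mu_0|>\tilde t\}=2\bar\Phi(y)+\omega_y(\mu_0/s_0)\le2\bar\Phi(t)-(c_1-Cc_0^{2m+1})\,t\varphi(t)\alpha_0. \tag{2.6}$$

The constants $c_1>0$ and $C$ do not depend on $c_0$ or $R$. Fix $c_0$ small enough for the first case and such that the bracket is at least $c_1/2$. It remains to show that the projections cost less than this gain.

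Let $W=\Pi((Y_j+\mu_j)_j)$, which is independent of $Z$. By (2.3) and the properties of $\Pi$, the variable $\tilde T$ lies between $W$ and $W+(1-a_0)Z$. The projection of $x$ onto $[x'-\beta,x'+\beta]$ has modulus at most $\max(|x|,|x'|-\beta)$. Hence

$$|W|\le\max\{|Y_0+\mu_0|,U_1,\dots,U_r\},\qquad U_j:=(|Y_j|-\vartheta_j)_+,\quad \vartheta_j:=\frac{\eta\tilde\beta_j}{1+\eta}\ge c\sqrt n\,\alpha_j^{m+1}.$$

Put $y'=\tilde t/(1-a_0)\in[t,2t]$. Given $W$, the probability that $|W+(1-a_0)Z|>\tilde t$ is $2\bar\Phi(y')+\omega_{y'}(W/(1-a_0))$. Bounding the maximum of the nonnegative $\omega$-terms by their sum, and using (1.10), we obtain

$$\Pr\{|\tilde T|>\tilde t\}\le\Pr\{|Z_0+\mu_0|>\tilde t\}+8t\varphi(t)\sum_{j=1}^rE(U_j^2e^{4tU_j})+\Pr\{|W|>\tilde t\}. \tag{2.7}$$

Write $\tau_j^2=\operatorname{Var}Y_j\le C\alpha_j$. For large $R$ and $j\ge1$ we have $\vartheta_j/\tau_j^2\ge cR^mn^{1/(4m+2)}\ge4t$. Integration against the normal density then gives

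$$E(U_j^2e^{4tU_j})\le\tau_j^2e^{-\vartheta_j^2/(2\tau_j^2)}.$$

Since $\tau_j^2\le1/8$ and $t\ge t_0$, we also have

$$\Pr\{U_j>t/2\}\le2e^{-\vartheta_j^2/(2\tau_j^2)}e^{-t^2/(8\tau_j^2)}\le Ct\varphi(t)\,\tau_j^2e^{-\vartheta_j^2/(2\tau_j^2)} .$$

Finally, $\Pr\{|Y_0+\mu_0|>\tilde t\}\le2e^{-ct^2/\alpha_0}=o(t\varphi(t)\alpha_0)$. The last two terms of (2.7) therefore add up to at most

$$t\varphi(t)\alpha_0\Big\{\frac C{c_0}\sum_{j\ge1}R_je^{-cR_j^{2m+1}}+o(1)\Big\},\qquad R_j:=R(1+\eta)^j .$$

The series tends to zero as $R\to\infty$. For a large fixed $R$, relations (2.4), (2.6) and (2.7) give

$$2\bar\Phi(z)\le2\bar\Phi(t)-c_1t\varphi(t)\alpha_0/4 .$$

Thus $z\ge t(1+c_1\alpha_0/8)$, and Lemma 1.12 completes the proof. ∎

No kernel estimator has the property in (i). If it attains the optimal order at a high $t$, then at much smaller $t$ it loses to the sample quantile somewhere in $\mathcal F$.

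**2.8 PROPOSITION.** *Fix a kernel and nonrandom bandwidths $\alpha=\alpha_n\to0$. Let $t$ be high, and let $t'=o(t)$ be moderate. If $\liminf D_n(\hat q_\alpha,t)/d_n(t)>0$, then $D_n(\hat q_\alpha,t')<0$ for all large $n$.*

PROOF. Lemma 1.11 gives $z(\hat q_\alpha,F,t)\le t(1+C\alpha+C\gamma_n(t)^2)$. By Lemma 1.12, the hypothesis forces $\liminf\alpha/\gamma_n(t)>0$. Hence $\alpha/\gamma_n(t')\to\infty$.

Choose $f\in C_c^\infty$ with $|f^{(m+1)}|\le L$ and $\int kf\ne f(0)$, and let $1<a<M$. For large $n$, the function $Q(u)=au+\alpha^{m+1}f((q-u)/\alpha)$ defines a member of $\mathcal F$ with $|\mu_\alpha|\ge c\sqrt n\alpha^{m+1}$. It follows that $|\mu_\alpha|/\max(\sqrt\alpha,t'\alpha)\to\infty$. For every fixed $\lambda>0$, the probability of missing $I_{t'}(n)$ is therefore eventually at least

$$\bar\Phi(y-w)+\bar\Phi(y+w),\qquad y=t'(1+C\alpha),\quad w=\lambda\max(\sqrt\alpha,t'\alpha).$$

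If $t'^2\alpha\ge1$, then $\bar\Phi(y-w)\ge2\bar\Phi(t'(1-\alpha))$ for large $\lambda$, by (1.9). If $t'^2\alpha<1$, then $\omega_y(w)\ge c\lambda^2t'\varphi(t')\alpha$ by (1.10), whereas $2\bar\Phi(t'(1-\alpha))-2\bar\Phi(y)\le Ct'\varphi(t')\alpha$. In both cases a large $\lambda$ gives

$$z(\hat q_\alpha,F,t')\le t'(1-\alpha)\le t'(1-\gamma_n(t')).$$

Now apply Lemma 1.12. ∎

## 3. A bound at a fixed distribution

Theorem 1.6 concerns the worst member of $\mathcal F$, whereas Falk's comparison is made at a fixed $F$. For somewhat larger $t$, the order of our bound cannot be exceeded at any interior $F$ by a uniformly $\sqrt n$-consistent estimator. The argument is a second order version of that of Bahadur (1960).

**3.1 THEOREM.** *Suppose that, for some fixed $t_*>0$ and all large $n$, we have $P^n\{T_n\notin I_{t_*}(n)\}\le1/2$ throughout $\mathcal F$. Let $t$ be moderate with $t/n^{1/(2m+2)}\to\infty$. Then at every interior $F$,*
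$$\limsup\,(i_t(n)-n)/d_n(t)\le(L/\ell(F))^{1/m}.$$

PROOF. Fix $\eta>0$ and $0<\ell<\ell(F)$. Apply Lemma 1.13 with $\nu\le(1+\eta)A_m$ and $h=\{(1+\eta)L/\ell\}^{1/m}h_n(t)$. Take $\theta=0$, and choose $\theta'$ with $\Delta=(t+t_*)(1+Ch^2)$.

Let $A$ be the event that $T_n$ lies to the right of the interval $I_t(n)$ of $F$. Then $P_{\theta'}^n(A^c)\le\bar\Phi(0)$. If $z=z(T_n,F,t)\ge t$, then $P_0^n(A)\le\bar\Phi(z-C)$ by (1.9). Hence in any case

$$z\le t(1+h\nu/(2v)+O(h^2))+O(1).$$

The assumption on $t$ means that $th\to\infty$. Apply Lemma 1.12, and let $\eta\to0$ and $\ell\to\ell(F)$. ∎
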